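# The Value of Temporary Control for a Long Line of M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical exponential single-server stations in series, with Poisson arrivals and linear holding costs, started in the stationary distribution. During one exponentially distributed period with mean $T\ge1$, each station may choose between a slow service rate and a fast rate with price $c$. Afterwards all stations return to one of these rates for good. We compare the optimal expected total saved cost with what could be saved if the fast rate were free during the control period. For fixed rates and any fixed $c>0$, the difference is $o(NT)$ as $N\to\infty$ if and only if $T=o(N^{1/3})$. In that regime it suffices to run a vanishing fraction of the stations fast, chosen by an explicit score from one observation of the queue lengths, and we obtain the exact leading order of the saved cost. If a station knows only its own queue and the initial queue lengths within distance $R$, the condition becomes $T^2=o(\min\{R,N^{2/3}\})$. In particular, thresholds on a station's own queue, which are optimal for one station, fall short by order $NT$.

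## 1 Introduction

Production lines and communication routes consist of many stations, and their capacity can often be changed for a limited time only. Extra staff may be on loan, or a supplier may pay for a short reduction in power use. The operator must then decide at which stations to act, and what the opportunity is worth.

Permanent service rate control is a classical subject. See Crabill [5] and Lippman [12] for one queue, and Rosberg, Varaiya and Walrand [15] and Weber and Stidham [17] for queues in series. Temporary control was introduced by Kanavetas, Koopmans and Spieksma [9]. For one M/M/1 queue they prove that a threshold policy is optimal, and they approximate the total saved cost. Their sequel [10] treats repeated control periods for the same queue. We know of no earlier valuation of temporary control in a network.

In a single queue, control trades holding cost against the price of speed. We show that in a long line this trade-off disappears to leading order, provided that the control period is short enough. For a stationary line of identical exponential stations with linear, non-discounted holding costs, our contributions are the following.

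- An explicit policy that, for $T=o(N^{1/3})$, runs $o(N)$ stations fast on average and has holding costs within $o(NT)$ of those obtained by running all stations fast (Theorem 4.1).
- A proof that the scale $N^{1/3}$ is sharp among all policies, and that stations need information from a distance much larger than $T^2$ (Theorem 5.2).
- The exact leading order of the saved cost for $T=o(N^{1/3})$ (Theorem 6.1). For an option to speed up, it does not depend on the price $c$. For $N^{1/3}\ll T\ll N$, the saving per station and time unit drops to $O(c^{-2/3})$ (Proposition 6.2).

Our methods come from last passage percolation, which Glynn and Whitt [7] used to study long lines of queues. The exponent $1/3$ is the fluctuation exponent found by Johansson [8], and we use the tail bounds of Ledoux and Rider [11]. Bounding passage times between two stationary systems is a technique of Cator and Pimentel [4]. Balázs, Busani and Seppäläinen [1] combined it with an independence property to bound the probability that an optimal path visits a given point. We adapt their argument to continuous time, using O'Connell and Yor [14] and the interchangeability of exponential servers [16].

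The surroundings of an optimal path are known to be atypical; see Dauvergne, Sarkar and Virág [6] and Martin, Sly and Zhang [13]. The Brownian–Bessel description in [6] motivates our score. What we add is a quantitative test that uses only the present queue lengths, selects few stations, and with high probability captures every nearly optimal path. We also prove that no policy achieves the same effect beyond the stated scales.

### Problem description

Stations are numbered from the exit. Customers arrive at station $N$ as a Poisson process with rate $\lambda>0$, visit stations $N,N-1,\dots,1$, and leave. Each station has one exponential server and unlimited waiting room. The number of customers at station $i$ is $X_i(t)$, and $|X(t)|=\sum_{i\le N}X_i(t)$.

There are two service rates $0\le\mu_1<\mu_2$. Without control, all stations use a fixed rate $\mu\in\{\mu_1,\mu_2\}$ with $\mu>\lambda$. Put
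$$\delta=\mu_2-\mu_1,\qquad \rho=\lambda/\mu,\qquad \bar x=\frac{\rho}{1-\rho},\qquad v=\mu(1-\rho)^2 .$$
The line starts in its stationary distribution, so the $X_i(0)$ are independent and geometric on $\mathbb N_0$ with mean $\bar x$. Each customer costs $1$ per time unit. As in [9], a station pays $c_{\mu_2}=c>0$ per time unit for rate $\mu_2$, also when idle, and $c_{\mu_1}=0$.

Control is available during $[0,\tau]$, where $\tau$ is an independent exponential time with mean $T\ge1$. Let $\Phi_\infty$ be the class of all non-anticipating, possibly randomised, policies. For $R\in\mathbb N_0$, let $\Phi_R$ be the subclass in which station $i$ uses only the randomisation, the history of its own queue, and the values $X_j(0)$ with $|j-i|\le R$.

The saved cost $s_N^\phi$ of policy $\phi$ is the integral over $[0,\infty)$ of the expected cost rate without control minus the expected cost rate under $\phi$. The value of temporary control is
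$$s_N(R)=\sup_{\phi\in\Phi_R}s_N^\phi .$$
Let $\bar s_N$ be the value that $s_N(\infty)$ would have if rate $\mu_2$ were free during $[0,\tau]$. We ask when this upper bound is attained to leading order. The answer depends only on
$$\Lambda=\frac{\min\{R,N^{2/3}\}}{T^2}.$$
We will prove that $\bar s_N-s_N(R)=o(NT)$ if and only if $\Lambda\to\infty$.

In all limits, $\lambda,\mu_1,\mu_2,\mu$ and $c$ are fixed, while $T$ and $R$ may depend on $N$. Constants $C$ depend only on the rates and may change from line to line.

Section 2 constructs all policies on one probability space. Section 3 locates the stations that determine the future output. Section 4 gives the policy and Section 5 the converse. The saved cost is computed in Section 6. Two technical lemmas are proved in the appendices.

## 2 The pathwise model

By Burke's theorem [3], a line of identical stations with Poisson input and independent geometric queue lengths of the corresponding load is stationary, and each station has Poisson output. We may therefore generate the arrivals by adding stations $N+1,N+2,\dots$. They have independent geometric initial contents with mean $\bar x$, use rate $\mu$, and are hidden from the controller.

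Give each station two independent Poisson clocks: a *basic* clock with rate $\mu_1$ and an *extra* clock with rate $\delta$. Basic rings are always *effective*. Extra rings are effective when the station uses $\mu_2$. An effective ring moves one customer on, if there is one. Let $S_i(s,t]$ count the effective rings of station $i$.

Let $A^\phi$ be the total time that stations $1,\dots,N$ spend at rate $\mu_2$ during $[0,\tau]$. The expected number of their effective extra rings in this period is $\delta\,\mathbb EA^\phi$. The same holds conditionally on $\tau$.

Let $D_i(t)$ be $X_1(0)+\dots+X_{i-1}(0)$ plus the number of departures from station $i$ in $(0,t]$. Then $X_i=D_{i+1}-D_i$. The reflection formula for one queue is
$$D_i(t)=\min\Big\{D_i(s)+S_i(s,t],\ \min_{s\le u\le t}\big(D_{i+1}(u)+S_i(u,t]\big)\Big\}.\tag{2.1}$$
Iterating it gives
$$D_i(t)=\min_{j\ge i}\{D_j(s)+L_{j,i}(s,t)\},\qquad L_{j,i}(s,t)=\min_{s=t_{j+1}\le\dots\le t_i=t}\ \sum_{k=i}^jS_k(t_{k+1},t_k].\tag{2.2}$$
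Here $L_{j,i}(s,t)$ is the output of station $i$ if station $j$ is never empty and stations $i,\dots,j-1$ are empty at time $s$. It is non-increasing in $j$.

A *chain* from $j$ to $i$ is a sequence of rings, basic or extra, of stations $j,j-1,\dots,i$ at increasing times. We have
$$\mathbb P(\text{a chain from $j$ to $i$ in }(0,t])=\mathbb P(\mathrm{Poisson}(\mu_2t)\ge j-i+1).\tag{2.3}$$
Without such a chain, $L_{j,i}(0,t)=0$, and stations beyond $j$ do not affect $D_i(t)$. In particular, the infinite line is well defined.

Let $D^f$ belong to the policy that runs stations $1,\dots,N$ fast throughout $[0,\tau]$. Let $D^{\rm lo}$ and $D^{\rm hi}$ describe the lines in which *all* stations, including the added ones, use $\mu_1$ and $\mu_2$ respectively during $[0,\tau]$. By (2.2),
$$D^{\rm lo}\le D^\phi\le D^f\le D^{\rm hi}.$$
Given $\tau$, the two outer lines are time changes of a stationary line. Their queue lengths remain independent and geometric with mean $\bar x$. The output of any of their stations in $(0,\tau]$ is Poisson with mean $\rho\mu_1\tau$ and $\rho\mu_2\tau$ respectively.

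We need one fluctuation estimate from the literature.

**Lemma 2.1.** *Let the effective rings be independent Poisson processes with a common rate, and let $u\ge1$ be the mean number per station in $(s,t]$. Uniformly for $j/u$ in a compact subset of $(0,1)$,*
$$\mathbb E\big|L_{j,1}(s,t)-(\sqrt u-\sqrt j)^2\big|^6=O(u^2).$$

*Proof.* We have $\mathbb P(L_{j,1}\ge k)=\mathbb P(\Gamma(k,j)\le u)$, where $\Gamma(k,j)$ is the last passage time of a $k\times j$ array of independent standard exponentials [7]. By [8, Proposition 1.4], $\Gamma(k,j)$ is distributed as the largest eigenvalue of a complex Wishart matrix. By [11, Theorem 2], for $0<\epsilon\le1$ and $k/j$ in a compact subset of $(0,\infty)$,
$$\mathbb P\big(|\Gamma(k,j)/(\sqrt k+\sqrt j)^2-1|\ge\epsilon\big)\le Ce^{-j\epsilon^{3/2}/C},$$
with $C$ depending on that subset. Hence a deviation of $L_{j,1}$ by $yu^{1/3}$ has probability at most $Ce^{-y/C}$ for $y\le u^{2/3}/C$. For larger deviations, use Cauchy–Schwarz and the fact that $L_{j,1}$ is at most a Poisson$(u)$ variable. ∎

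Define the excess population
$$d^\phi(t)=|X^\phi(t)|-|X^f(t)|=D_1^f(t)-D_1^\phi(t)\ge0 .$$

**Lemma 2.2.** *There is a constant $C_0>1/v$ such that, for every policy and all $r\ge0$,*
$$\mathbb E\,d^\phi(\tau+r)\le\rho\delta T,\qquad \mathbb E\int_0^\tau d^\phi(t)\,dt+\int_{C_0N}^\infty\mathbb E\,d^\phi(\tau+r)\,dr\le CT^2 .$$

*Proof.* The first bound and the bound on $[0,\tau]$ follow from $d^\phi\le D_1^{\rm hi}-D_1^{\rm lo}$.

Choose $\epsilon<v/2$ so small that $3\eta:=(\sqrt\mu-\sqrt{2\epsilon})^2-\lambda>0$. Put $C_0=1/\epsilon$ and let $r\ge C_0N$. The lines $D^\phi$ and $D^f$ agree at stations beyond $N$. So if $d^\phi(\tau+r)>0$, the minimum in (2.2) for $D_1^\phi(\tau+r)$, with $s=\tau$, is attained at some $j\le N$. Therefore
$$d^\phi(\tau+r)\le\big(D_1^{\rm hi}(\tau+r)-L_{\lceil\epsilon r\rceil,1}(\tau,\tau+r)\big)^+ .$$
Subtract $\lambda r$ from the Poisson variable $D_1^{\rm hi}(\tau+r)-D_1^{\rm hi}(\tau)$, and centre $L$ as in Lemma 2.1. Both centred variables have sixth moment $O(r^3)$. Thus
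$$\mathbb E\,d^\phi(\tau+r)\le\mathbb E(D_1^{\rm hi}(\tau)-\eta r)^++Cr^{-2},$$
and the integral of this bound is at most $CT^2$. ∎

In particular, all saved costs are finite. Let $\phi_0$ be the policy that keeps using $\mu$. Since running fast minimises the holding costs,
$$\bar s_N=c_\mu NT+\mathbb E\int_0^\infty d^{\phi_0}(t)\,dt,\qquad \Delta^\phi:=\bar s_N-s_N^\phi=c\,\mathbb EA^\phi+\mathbb E\int_0^\infty d^\phi(t)\,dt.\tag{2.4}$$

Now fix $r>0$ and put
$$L(j)=L_{j,1}(\tau,\tau+r),\qquad F(j)=D_j(0)+L(j).$$
We call $j$ an *$m$-bottleneck* if $F(j)\le\min F+m$. Let $K$ be the smallest minimiser of $F$, and let $\zeta$ count all rings of station $K$ in $(0,\tau]$. The function $F$ is independent of $\tau$ and of the clocks on $(0,\tau]$. Hence, given $\tau$, the variable $\zeta$ is Poisson$(\mu_2\tau)$, and $\mathbb E\zeta^2\le CT^2$.

**Lemma 2.3.** *Let $D\le D'$ be two of the lines above. Every minimiser of $D_j(\tau)+L(j)$ is a $\zeta$-bottleneck. Moreover,*
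$$D_1'(\tau+r)-D_1(\tau+r)\le\zeta,$$
*and this difference is zero unless $D_j(\tau)<D_j'(\tau)$ for some $\zeta$-bottleneck $j$.*

*Proof.* Let $j$ be a minimiser. By (2.2),
$$F(K)\le F(j)\le D_j(\tau)+L(j)=D_1(\tau+r)\le D_1'(\tau+r)\le F(K)+\zeta .$$
If $D_j(\tau)=D_j'(\tau)$, then (2.2) also gives $D_1'(\tau+r)\le D_1(\tau+r)$. ∎

## 3 Bottlenecks and their structure

By Lemma 2.3, only the bottlenecks need protection. They depend on future service times, but we will show that they can be largely recognised in advance.

In this section
$$F(j)=X_1+\dots+X_{j-1}+L(j),$$
where the $X_j$ are any independent geometric variables with mean $\bar x$ that are independent of the clocks after $\tau$. For a parameter $M$, put
$$n=vr,\qquad \kappa=Mn^{-1/3},\qquad w=Mn^{2/3},\qquad \mathcal W=[n-3w,n+3w].$$
Then $\kappa^2w=M^3$. We assume throughout that $M\ge M_0$ and $\kappa\le\kappa_0$, for a sufficiently large constant $M_0$ and a sufficiently small constant $\kappa_0$.

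### 3.1 Comparison with stationary lines

Read the clocks backwards from time $\tau+r$. By (2.2), $L(j)$ is then the output of station $j$ in a *mirrored line*. In that line, customers move from $j$ to $j+1$, station $1$ is never empty, and all other stations start empty. After time $r$, its station $j+1$ holds $Y_j=L(j)-L(j+1)$ customers. Thus
$$F(j+1)-F(j)=X_j-Y_j.\tag{3.1}$$

Put $a=(1+\bar x)/2$, and extend the mirrored clocks independently to all times. For $z\in\{\pm1,\pm6\}$, let $Y^{(z)}$ be a stationary mirrored line with mean queue length $\bar x-a\kappa z$. It uses the same clocks at stations $2,3,\dots$, and its Poisson input is a subset of the rings of station $1$. We observe it at mirrored time $r$, and write $Y^+=Y^{(-6)}$ and $Y^-=Y^{(6)}$.

The inputs are obtained by independent thinning, except for that of $Y^-$. The input of $Y^-$ is the output of a stationary M/M/1 queue that has independent Poisson arrivals of the required rate, and whose service clock is the input of $Y^+$. By Burke's theorem, each $Y^{(z)}$ has independent geometric entries.

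**Lemma 3.1.** *There is an event $G$ with $\mathbb P(G^c)\le CM^{-3/2}$ on which all $n^{1/3}$-bottlenecks lie in $\mathcal W$, and $Y_j^-\le Y_j\le Y_j^+$ for $|j-n|\le5w$.*

*Proof.* First, in the sequence $Y-Y^{(z)}$, a negative entry never precedes a positive one. This holds initially, when no entry is positive. An arrival to $Y$ alone raises the first entry. Any other ring either leaves the differences unchanged, or moves one unit of a nonzero entry, with its sign, to the next entry. Each of these changes preserves the property.

Let $\psi(j)=(\sqrt{\mu r}-\sqrt j)^2$. For $|j-n|\le8w$,
$$-\psi'(j)=(1+\bar x)\sqrt{n/j}-1=\bar x-a(j-n)/n+O(\kappa^2).$$
Sum $Y_j-Y_j^{(z)}$ over $n+(z-1)w\le j<n+zw$. The $Y_j$ telescope. By Lemma 2.1, the sum equals $\frac12a\kappa w+O(\kappa^2w)$ plus an error with expected absolute value at most $C\sqrt M\,n^{1/3}$.

Since $\kappa w=M^2n^{1/3}$, the sum is positive except with probability $CM^{-3/2}$. Likewise, the sum over $n+zw\le j<n+(z+1)w$ is negative except with probability $CM^{-3/2}$. The ordering of signs then gives
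$$Y_j\ge Y_j^{(z)}\ \text{ for }j\le n+(z-1)w,\qquad Y_j\le Y_j^{(z)}\ \text{ for }j\ge n+(z+1)w .$$
The choices $z=\pm6$ give the stated bounds on $Y$.

For $z=1$, (3.1) shows that beyond $\lceil n+2w\rceil$ the increments of $F$ dominate those of a random walk with drift $a\kappa$. By the Hájek–Rényi inequality, this walk exceeds $a\kappa l/2$ at all steps $l\ge w/2$, except with probability $C/(\kappa^2w)=CM^{-3}$. As $a\kappa w/4>n^{1/3}$, there is then no $n^{1/3}$-bottleneck beyond $n+3w$. The choice $z=-1$ treats the other side in the same way. ∎

The next lemma is the continuous-time counterpart of [1, Theorem 3.1(i)]. It is proved in Appendix A.

**Lemma 3.2.** *For every $k$, the families $(Y_j^+)_{j<k}$ and $(Y_j^-)_{j\ge k}$ are independent.*

### 3.2 Recognising a bottleneck

For a block of stations $I=\{k,\dots,k+b-1\}$ and an integer $h$ with $b\le h<k$, define the *score*
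$$Z_I=\sum_{l=1}^h\frac{X_{k+b-1+l}-X_{k-l}}{\sqrt{b+l}}.\tag{3.2}$$
It is large when the queues upstream of $I$ are longer than those downstream, on many scales at once.

Moving away from a bottleneck, $F$ cannot fall by much. We therefore need estimates for random walks that stay above a level. Let $U$ have steps $\xi_l-\eta_l$, where all variables are independent and geometric. We allow two cases:

- The means of $(\xi_l,\eta_l)$ are $(\bar x,\bar x-6a\kappa)$, and $Z=\sum_{l\le h}(\xi_l-\bar x)/\sqrt{b+l}$.
- The means are $(\bar x+6a\kappa,\bar x)$, and $Z=\sum_{l\le h}(\bar x-\eta_l)/\sqrt{b+l}$.

Since $\sum_{l\le h}(b+l)^{-1}\le\log(1+h/b)$, there is a constant $C_1$ such that, for all small $|t|$,
$$\mathbb Ee^{tZ}\le(1+h/b)^{C_1t^2}.\tag{3.3}$$
Put $Q=\lfloor\kappa^{-2}\rfloor$. For $x\in\mathbb N_0$, let $\mathcal S_l(x)=\{x+U_i\ge0\text{ for all }i\le l\}$. The following lemma is proved in Appendix B.

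**Lemma 3.3.** *There are constants $\theta,\gamma,\epsilon_0\in(0,\frac14]$ such that, for $1\le b\le h\le\epsilon_0\kappa^{-2}$,*

*(i)* $\ \mathbb P\big(\mathcal S_Q(x)\mid\xi_l,\eta_l,\ l\le h\big)\le C\kappa\,(x+U_h+1)\mathbf 1_{\mathcal S_h(x)}$,

*(ii)* $\ \mathbb E\big[e^{-\theta Z};\mathcal S_Q(x)\big]\le C\kappa\,(b/h)^\gamma\,(x+\sqrt b)^2/\sqrt b$.

We say that $I$ has a *high score* if $Z_I>(\gamma/\theta)\log(h/b)$. By Chernoff's bound and (3.3) with $t$ small, there is a constant $\gamma_1>0$ with
$$\mathbb P(I\text{ has a high score})\le C(b/h)^{\gamma_1}.\tag{3.4}$$
So high scores are rare. Part (c) below says that bottlenecks nevertheless tend to have them.

**Proposition 3.4.** *Let $I=\{k,\dots,k+b-1\}$ meet $\mathcal W$, and let $b\le h\le\epsilon_0\kappa^{-2}$. For $m\in\mathbb N_0$, let $H_I(m)$ be the event that $G$ occurs and $I$ contains an $m$-bottleneck.*

*(a) Let $m^2\le h$. Suppose that the event $\mathcal E$ is determined by $(X_j)_{k-h\le j<k+b+h}$ and by randomness independent of $X$ and the mirrored lines. Then*
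$$\mathbb P(H_I(m)\cap\mathcal E)\le C\kappa^2h\,\mathbb P(\mathcal E)^{1/2}.$$

*(b) For $y>0$,*
$$\mathbb P\big(H_I(0),\ F(k)-\min F>y\big)\le C\kappa^2b^2/y^2 .$$

*(c) If $m^2\le b$, then*
$$\mathbb P\big(H_I(m),\ I\text{ has no high score}\big)\le C\kappa^2b\,(b/h)^\gamma .$$

*Proof.* Define two walks leaving the block,
$$U_l=\sum_{j=k+b}^{k+b+l-1}(X_j-Y_j^-),\qquad V_l=\sum_{j=k-l}^{k-1}(Y_j^+-X_j),\qquad l\le Q,$$
and two variables inside it,
$$O^+=\max_{k\le i\le k+b}\sum_{j=k}^{i-1}(Y_j^+-X_j),\qquad O^-=\max_{k\le i\le k+b}\sum_{j=i}^{k+b-1}(X_j-Y_j^-).$$
All indices are within $5w$ of $n$, because $\kappa^{-2}\le w$. On $G$, (3.1) gives
$$F(k+b+l)-F(k+b)\le U_l,\qquad F(k-l)-F(k)\le V_l .$$
For $i\in I$ it also gives $F(k)-F(i)\le O^+$ and $F(k+b)-F(i)\le O^-$. Hence, on $H_I(m)$, both walks stay at or above $-m-\max\{O^+,O^-\}$. We can thus cover $H_I(m)$ by two events, one for each $O\in\{O^+,O^-\}$, on which both walks stay at or above $-m-O$.

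For either choice, the variables that define $U$, $V$ and $O$ are all independent. This follows from Lemma 3.2, applied at $k+b$ for $O^+$ and at $k$ for $O^-$. Since $\kappa\sqrt h\le1$, fourth moments and Doob's inequality give
$$\mathbb EO^4\le Cb^2,\qquad \mathbb EU_h^4+\mathbb EV_h^4\le Ch^2.$$

For (a), condition on $O$, on $(X_j)_{j\in I}$, on the variables in the first $h$ steps of both walks, and on the additional randomness. Lemma 3.3(i) bounds the probability by
$$C\kappa^2\,\mathbb E\big[\mathbf 1_{\mathcal E}(m+O+|U_h|+1)(m+O+|V_h|+1)\big].$$
Hölder's inequality completes the proof of (a).

For (b), the larger of $O^\pm$ exceeds $y$. Using Lemma 3.3(i) with $h=b$, we obtain the bound
$$C\kappa^2\,\mathbb E[(O+\sqrt b)^2;O>y]\le C\kappa^2b^2/y^2 .$$

For (c), the indicator of having no high score is at most $(h/b)^\gamma e^{-\theta Z_I}$. The score $Z_I$ is the sum of the variables $Z$ of the two walks. Condition on $O$ and apply Lemma 3.3(ii) to each walk. This gives the bound
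$$C(h/b)^\gamma\kappa^2(b/h)^{2\gamma}\,\mathbb E(m+O+\sqrt b)^4/b\le C\kappa^2b\,(b/h)^\gamma.\qquad∎$$

When the line is cut into blocks of length $b$, at most $8w/b$ of them meet $\mathcal W$. Summing over these blocks turns a factor $\kappa^2b$ into at most $8M^3$.

## 4 An asymptotically optimal policy for short control periods

Put
$$q=\Lambda^{1/8},\qquad m=\lceil qT\rceil,\qquad b=m^2,\qquad h=\lceil q^2\rceil b .$$

**Algorithm 1 (the policy $\phi^*$).**

1. Cut the line into blocks $I=\{k,\dots,k+b-1\}$ with $k=1,1+b,1+2b,\dots$.
2. Mark $I$ if $k\le h$ or $k+b+h>N$. Mark any other block if it has a high score, computed from $X(0)$.
3. Throughout $[0,\tau]$, run station $j\le N$ at rate $\mu_2$ if its own block or the next block downstream is marked. Otherwise run it at rate $\mu_1$.

**Theorem 4.1.** *There are constants $C,\Lambda_0,\vartheta>0$, depending only on the rates, with the following property. If $T\ge1$ and $\Lambda\ge\Lambda_0$, then $\phi^*\in\Phi_R$ and*
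$$\mathbb EA^{\phi^*}\le CNT\Lambda^{-\vartheta},\qquad \mathbb E\int_0^\infty d^{\phi^*}(t)\,dt\le CNT\Lambda^{-\vartheta}.$$
*Consequently, $\bar s_N-s_N^{\phi^*}\le C(1+c)NT\Lambda^{-\vartheta}$.*

*Proof.* A station needs the initial queue lengths within distance
$$h+2b\le16q^4T^2=16q^{-4}\min\{R,N^{2/3}\}.$$
So $\phi^*\in\Phi_R$ when $q\ge2$. By (3.4), the expected number of fast stations is at most $CNq^{-2\gamma_1}+Ch$. This proves the first bound.

Call a block $I$ *breached* if there is a chain from $k+2b-1$ to $k+b$ in $(0,\tau]$. By (2.3), this has probability at most $\mu_2T/b\le Cq^{-2}$. If $I$ is marked, then $D^{\phi^*}$ and $D^f$ have the same effective rings at stations $k,\dots,k+2b-1$. If $I$ is also not breached, it follows that $D_j^{\phi^*}(\tau)=D_j^f(\tau)$ for all $j\in I$.

Let $N/q\le r\le C_0N$, and take $M=q^{\gamma/3}$. Then $\kappa^2h\le Cq^{-3}$. For large $\Lambda_0$, the conditions of Section 3 therefore hold, and $m\le n^{1/3}$. By Lemma 2.3, $d^{\phi^*}(\tau+r)>0$ requires one of the following:

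- $\zeta>m$;
- $G$ fails;
- $H_I(m)$ occurs for a block that meets $\mathcal W$ and has no high score;
- $H_I(m)$ occurs for a block that meets $\mathcal W$ and is breached.

Apply, in this order, Markov's inequality, Lemma 3.1, Proposition 3.4(c), and Proposition 3.4(a) with $b$ in place of $h$. We find
$$\mathbb P\big(d^{\phi^*}(\tau+r)>0\big)\le C\big(q^{-1}+M^{-3/2}+M^3q^{-2\gamma}+M^3q^{-1}\big)\le Cq^{-\gamma/2}.$$
Since $d^{\phi^*}(\tau+r)\le\zeta$, Cauchy–Schwarz gives $\mathbb E\,d^{\phi^*}(\tau+r)\le CTq^{-\gamma/4}$. Lemma 2.2 covers all other times. Hence
$$\mathbb E\int_0^\infty d^{\phi^*}(t)\,dt\le C\big(NTq^{-\gamma/4}+NT/q+T^2\big).$$
Finally, $T\le Nq^{-4}$, and the last claim follows from (2.4). ∎

**Remark 4.1.** The policy $\phi^*$ does not depend on $c$, and it observes the line only once. The exponent $\vartheta$ given by the proof is small, and we make no claim about moderate values of $N$.

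## 5 Long control periods and local policies

We first show that rare use of the fast rate leaves most stations with the output of a slow line.

### 5.1 The effect of rare speed-ups

Let $\rho'\in\{\rho,\lambda/\mu_2\}$ and $\bar x'=\rho'/(1-\rho')$. Let $u$ be at least a sufficiently large constant $u_0$, and put
$$\ell=\lfloor\mu_1(1-\rho')^2u\rfloor+1\le\mu_2u .$$
Write $L^{\rm lo}$ for $L$ computed from the basic rings only. Then
$$\ell\bar x'+\mathbb EL^{\rm lo}_{\ell+1,1}(0,u)\le\rho'\mu_1u+Cu^{1/3}.$$
This follows from Lemma 2.1 if $\mu_1>0$, and it is trivial if $\mu_1=0$.

The *corridor* of length $p$ ending at $(k,t)$ is the union of the rectangles
$$\{k+(i-1)\ell,\dots,k+i\ell\}\times(t-iu,\,t-(i-1)u],\qquad i=1,\dots,p .$$
Let $J(k,t)$ count the effective extra rings in it. In each rectangle, $L$ exceeds $L^{\rm lo}$ by at most the number of such rings. Applying (2.2) once per rectangle gives, for any choice of effective extra rings,
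$$\mathbb ED_k(t)\le\mathbb ED_{k+p\ell}(t-pu)-p\ell\bar x'+pu\,(\rho'\mu_1+Cu^{-2/3})+\mathbb EJ(k,t).\tag{5.1}$$

**Lemma 5.1.** *Condition on $\tau$. If $\mu=\mu_1$, let $N'=N$. If $\mu=\mu_2$, let $N'=N/2$ and assume $\mu_2\tau\le N/2$. For every policy and every $u\ge u_0$,*
$$\sum_{k\le N'}\mathbb E\big[D_k^\phi(\tau)-D_k^{\rm lo}(\tau)\big]\le C\big(N\tau u^{-2/3}+Nu+u\,\mathbb EA^\phi\big).$$

*Proof.* Apply (5.1) with $\rho'=\rho$, $p=\lfloor\tau/u\rfloor$ and $t=pu$. We have
$$\mathbb ED_{k+p\ell}(0)-p\ell\bar x=\mathbb ED_k(0),\qquad \mathbb ED_k^{\rm lo}(\tau)=\mathbb ED_k(0)+\rho\mu_1\tau .$$
The interval $(pu,\tau]$ adds at most $\mu_2u$ per station in expectation. All effective extra rings in these corridors belong to stations $1,\dots,N$, and each lies in at most $\ell+1$ corridors. Summing over $k$ gives the claim. ∎

### 5.2 The converse

**Theorem 5.2.** *Let $N\to\infty$ along a sequence on which $T\ge1$ and $\Lambda$ is bounded. For any policies $\phi=\phi_N\in\Phi_R$,*
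$$\liminf\frac{\bar s_N-s_N^\phi}{NT}>0 .$$

*Proof.* Suppose that $\Delta^\phi=o(NT)$ along a subsequence. We may assume that $T\le N$ throughout, or that $T\ge N$ throughout.

**The case $T\le N$.**

*Step 1: fixing the length of the control period.* If $T\to\infty$, then $\tau$ lies in $[T/(32\mu_2),T/(16\mu_2)]$ with a fixed positive probability. If $T$ is bounded, use instead an interval $[\sigma_N,2\sigma_N]$, with $\sigma_N\to\infty$ so slowly that its probability is of larger order than $\Delta^\phi/N$.

Both terms of $\Delta^\phi$ in (2.4) are non-negative. So, along a subsequence, we can choose a value $\tau=\tau_N$ in this interval such that
$$\tau\to\infty,\qquad \mu_2\tau\le N/16,\qquad \min\{R,N^{2/3}\}=O(\tau^2),$$
and, conditionally on this value,
$$\mathbb EA^\phi=o(N\tau),\qquad \mathbb E\int_0^\infty d^\phi(t)\,dt=o(N\tau).\tag{5.2}$$
We keep this conditioning for the rest of this case.

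*Step 2: most stations fall behind.* Put $m=\lceil2\mu_2\tau\rceil$. Let $\mathcal E_k$ be the event that $D_k^{\rm hi}(\tau)-D_k^\phi(\tau)<\rho\delta\tau/2$, or that there is a chain from $k+m$ to $k$ in $(0,\tau]$.

By (5.2) and Lemma 5.1 with $u$ arbitrarily large,
$$\sum_{k\le N/2}\mathbb E[D_k^\phi(\tau)-D_k^{\rm lo}(\tau)]=o(N\tau).$$
Also, $(D_k^{\rm hi}(\tau)-D_k^{\rm lo}(\tau))/\tau\to\rho\delta$ in probability, uniformly in $k$. Markov's inequality and (2.3) give $\sum_{k\le N/2}\mathbb P(\mathcal E_k)=o(N)$. By Cauchy–Schwarz,
$$\sum_{k\le N/2}\mathbb P(\mathcal E_k)^{1/2}=o(N).\tag{5.3}$$

If $R<\infty$, then $\mathcal E_k$ is determined by the clocks on $(0,\tau]$, the randomisation, and the $X_j(0)$ with $|j-k|\le R+m$. To see this, change the other initial queue lengths. Stations $k,\dots,k+m$ receive the same initial information as before. The output of such a station can therefore first change only at one of its rings, after its input has changed. So a change in the output of station $k$ requires a chain from $k+m$ to $k$.

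*Step 3: a station near the bottleneck.* Let $r$ range over $\mathcal R=[N/(16\mu_2),N/(8\mu_2)]$. Then $n$ is of order $N$, and $n\le N/8$. Put
$$F'(j)=D_j^{\rm hi}(\tau)+L(j).$$
Up to an additive constant, $F'$ has the form studied in Section 3, with $X=X^{\rm hi}(\tau)$. Let $G$ and $G'$ be the events of Lemma 3.1 for $F$ and $F'$. Fix $M$ so large that each has probability at least $9/10$.

Cut the line into blocks of length $b=\lceil\eta\min\{\tau^2,N^{2/3}\}\rceil$, where $\eta>0$ is a small constant. Write $k(I)$ for the first station of block $I$. By (5.3), we can choose the offset of the blocks such that
$$\sum_{k(I)\le N/2}\mathbb P(\mathcal E_{k(I)})^{1/2}=o(N/b).\tag{5.4}$$
Let $K'$ be the smallest minimiser of $F'$, and let $k'$ be the first station of its block. By (2.2),
$$D_1^{\rm hi}(\tau+r)-D_1^\phi(\tau+r)\ge\big[D_{k'}^{\rm hi}(\tau)-D_{k'}^\phi(\tau)\big]-\big[F'(k')-F'(K')\big].\tag{5.5}$$
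Fix $\eta$ so small that $b\le\epsilon_0\kappa^{-2}$ and, by Proposition 3.4(b),
$$\mathbb P\big(G',\ F'(k')-F'(K')>\rho\delta\tau/4\big)\le CM^3b/\tau^2\le1/10 .\tag{5.6}$$

*Step 4: that station falls behind as well.* We claim that, for some $C'$ independent of $N$ and $r$,
$$\mathbb P(G'\cap\mathcal E_{k'})\le\frac1{10}+o(1)+C'\,\frac bw\sum_{I\text{ meets }\mathcal W}\mathbb P(\mathcal E_{k(I)})^{1/2}.\tag{5.7}$$
After passing to a subsequence, there are two possibilities.

If $\tau/N^{1/3}$ is bounded away from zero, then so is $b/w$. In that case (5.7) is a union bound.

If $\tau=o(N^{1/3})$, then $R=O(\tau^2)$. Put $h=R+m^2+b$, so that $h=O(b)=o(\kappa^{-2})$. By Lemma 2.3, $K'$ is an $m$-bottleneck of $F$ unless $\zeta>m$, which has probability $o(1)$. Discard this event and $G^c$. Proposition 3.4(a) bounds the contribution of a block $I$ by $C\kappa^2h\,\mathbb P(\mathcal E_{k(I)})^{1/2}$. As $\kappa^2h=M^3h/w=O(b/w)$, this proves (5.7).

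A given block meets $\mathcal W$ for a fraction $O(N^{-1/3})$ of the values $r\in\mathcal R$, and $w$ is of order $N^{2/3}$. By (5.4), the last term of (5.7) therefore has average $o(1)$ over $\mathcal R$.

*Step 5: conclusion.* We have $D_1^{\rm hi}(\tau+r)=D_1^f(\tau+r)$ unless there is a chain from $N$ to $1$ in $(0,\tau+r]$. This has probability $o(1)$, because $\mu_2(\tau+r)\le3N/16$. By (5.5)–(5.7), the probability that $d^\phi(\tau+r)\ge\rho\delta\tau/4$ has average at least $7/10-o(1)$ over $\mathcal R$. This contradicts (5.2).

**The case $T\ge N$.**

Here the loss already occurs during the control period. Condition on $\tau$, and take $\rho'=\lambda/\mu_2\le\rho$. On stations $1,\dots,N$, choose $\tilde X(0)\le X(0)$ with independent geometric entries of mean $\bar x'$, independently of the arrivals and clocks. Let $\tilde X^\phi$ and $\tilde X^f$ start there, with the same arrivals and effective rings as $X^\phi$ and $X^f$. The componentwise order is preserved, and $\tilde X^f$ is stationary on $[0,\tau]$. Hence
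$$d^\phi(t)\ge\big[\tilde D_1^f(t)-\tilde D_1^\phi(t)\big]-e(t),\qquad e(t)=|X^f(t)|-|\tilde X^f(t)| .$$

The function $e$ is non-increasing, because every exit from $\tilde X^f$ is also an exit from $X^f$. To bound it, iterate (2.1) up to station $N$. This shows that either $D_1^f(t)\ge L_{N,1}(0,t)$, or
$$|X^f(t)|=\max_{0\le s\le t}\big\{D_{N+1}(t)-D_{N+1}(s)-L_{N,1}(s,t)\big\}.$$
The last expression is a lower bound on the population for every initial state. Thus, in both situations,
$$e(t)\le\big(D_{N+1}(t)-L_{N,1}(0,t)\big)^+ .$$
Take $t_0=C_2N$, with $C_2>1/\mu_2$ and $(\sqrt{\mu_2C_2}-1)^2>\bar x+\lambda C_2$. Lemma 2.1 gives $\mathbb Ee(t)\le\mathbb Ee(t_0)\le C\sqrt N$ for $t_0\le t\le\tau$.

Next, apply (5.1) to $\tilde D^\phi$, with $k=1$ and $p=\lfloor N/(2\mu_2u)\rfloor$. By $\tilde D^\phi\le\tilde D^f$ and stationarity,
$$\mathbb E\big[\tilde D_1^f(t)-\tilde D_1^\phi(t)\big]\ge pu\,(\rho'\delta-Cu^{-2/3})-\mathbb EJ(1,t).$$
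Fix $u$ large. A given ring lies in the corridor ending at $(1,t)$ for a set of $t$ of measure at most $2u$. So there is an $\epsilon_1>0$ such that, for all large $N$ and every $\tau$,
$$\int_0^\tau\mathbb E\,d^\phi(t)\,dt+2u\delta\,\mathbb EA^\phi\ge\epsilon_1N(\tau-t_0)^+ .\tag{5.8}$$
Averaging over $\tau$ gives
$$(1+2u\delta/c)\,\Delta^\phi\ge\epsilon_1NTe^{-t_0/T}\ge\epsilon_1e^{-C_2}NT,$$
which is again a contradiction. ∎

**Remark 5.1.** Divide (5.8) by $\tau$ and let $\tau\to\infty$. Under permanent control, the average cost then exceeds the average holding cost of the fast line by order $N$. The effect in Theorem 4.1 thus depends on control being temporary.

## 6 The expected value saved in a long line

**Theorem 6.1.** *Fix the rates and the price $c>0$. Let $N\to\infty$, with $T=T_N\ge1$ and $R=R_N\in\mathbb N_0\cup\{\infty\}$. Then*
$$\bar s_N-s_N(R)=o(NT)\quad\Longleftrightarrow\quad T^2=o\big(\min\{R,N^{2/3}\}\big).$$
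*If these conditions hold, then*
$$\lim_{N\to\infty}\frac{s_N(R)}{NT}=\lim_{N\to\infty}\frac{s_N^{\phi^*}}{NT}=\begin{cases}c&\text{if }\mu=\mu_2,\\[4pt]\dfrac{\lambda(\mu_2-\mu_1)}{(\mu_1-\lambda)^2}&\text{if }\mu=\mu_1.\end{cases}$$

*Proof.* The equivalence follows from Theorems 4.1 and 5.2. It remains to compute $\bar s_N$ for $T=o(N^{1/3})$.

If $\mu=\mu_2$, then $d^{\phi_0}=0$, and (2.4) gives $\bar s_N=cNT$.

Let $\mu=\mu_1$, so that $d^{\phi_0}=D_1^f-D_1^{\rm lo}$. Fix $y>0$, and take $r=yN/v$ and $M=N^{1/6}$. With probability tending to one, $\zeta\le n^{1/3}$. By Lemma 3.1, with probability tending to one, all $\zeta$-bottlenecks then lie within $o(N)$ of $yN$.

Suppose that $y<1$. The inequality $D_j^f(\tau)<D_j^{\rm hi}(\tau)$ requires a chain from $N$ to $j$ in $(0,\tau]$. By (2.3) and Lemma 2.3, $D_1^f(\tau+r)=D_1^{\rm hi}(\tau+r)$ with probability tending to one.

Suppose that $y>1$. The lines $D^f$ and $D^{\rm lo}$ agree beyond station $N$. By Lemma 2.3, $D_1^f(\tau+r)=D_1^{\rm lo}(\tau+r)$ with probability tending to one.

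In both cases the difference is at most $\zeta$, so its mean is $o(T)$. Hence
$$\mathbb E\,d^{\phi_0}(\tau+yN/v)/T\to\rho\delta\,\mathbf 1_{\{y<1\}},\qquad y\ne1 .$$
Lemma 2.2 and dominated convergence give $\bar s_N/(NT)\to\rho\delta/v=\lambda\delta/(\mu_1-\lambda)^2$. ∎

For $\mu=\mu_2$, asymptotically the entire service cost of the control period is saved. This holds even if $\mu_1=0$, so that the slow stations are switched off. For $\mu=\mu_1$, the limit is the same for every price. Thresholds on a station's own queue belong to $\Phi_0$, so they attain neither limit.

Beyond the scale $N^{1/3}$, a high price removes almost all of the value.

**Proposition 6.2.** *Let $\mu=\mu_1$. There is a constant $C$, depending only on the rates, such that for all $N$, all $T\ge1$ and all $c\ge C$,*
$$s_N(\infty)\le C\big(c^{-2/3}NT+N^{4/3}+cN+T^2\big).$$
*In particular, $\limsup s_N(\infty)/(NT)\le Cc^{-2/3}$ if $T/N^{1/3}\to\infty$ and $T=o(N)$.*

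*Proof.* For $r>0$, take $k=\lceil vr\rceil$ in (2.2). This gives $D_1^\phi(\tau+r)\le D_k^\phi(\tau)+L(k)$. By Lemma 2.1,
$$(k-1)\bar x+\mathbb EL(k)\le\lambda r+C(1+r)^{1/3}.$$
The uncontrolled line is $D^{\rm lo}$, with $\mathbb ED_k^{\rm lo}(\tau)=(k-1)\bar x+\lambda T$ and $\mathbb ED_1^{\rm lo}(\tau+r)=\lambda(T+r)$. Therefore
$$\mathbb E\big[D_1^\phi(\tau+r)-D_1^{\rm lo}(\tau+r)\big]\le\mathbb E\big[D_k^\phi(\tau)-D_k^{\rm lo}(\tau)\big]+C(1+r)^{1/3}.$$
The first term on the right vanishes for $k>N$. Integrate over $r\le C_0N$ and apply Lemma 5.1. At all other times, use $D_1^\phi-D_1^{\rm lo}\le d^{\phi_0}$ and Lemma 2.2. For a constant $C_3$ and every $u\ge u_0$, we obtain
$$s_N^\phi\le C_3\big(NTu^{-2/3}+Nu+u\,\mathbb EA^\phi+N^{4/3}+T^2\big)-c\,\mathbb EA^\phi .$$
Now take $u=c/C_3$. ∎

Linearity of the holding cost is used in (2.4), where it reduces the problem to the output of the line. The general convex holding costs of [9] are not covered by our argument.

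## A Independence for the two stationary lines

We prove Lemma 3.2. Time is mirrored time, shifted so that the lines are observed at time $0$. The *past* of a process is its restriction to $(-\infty,0]$.

**One queue.** Let $X$ be a stationary M/M/1 queue with arrival process $B$ and service clock $S$. Let $B'$ be its departures, let $S^\circ=S-B'$ be the unused rings, and put $S'=B+S^\circ$.

The process $X$ is reversible. Given $X$, the unused rings form a Poisson process on $\{X=0\}$. So $(X,S^\circ)$ is reversible, and reversal exchanges $(B,S)$ with $(B',S')$. Therefore $B'$ and $S'$ are independent Poisson processes, and their joint past is independent of $X(0)$. This argument is from [14].

Define $(B*S)(s,t)=\min_{s\le u\le t}\{B(s,u]+S(u,t]\}$. From $X(u)=X(s)+B(s,u]-B'(s,u]$ we get
$$\begin{aligned}(B*S)(s,t)&=B'(s,t]-X(s)+\min_{s\le u\le t}\{X(u)+S^\circ(u,t]\},\\ (S'*B')(s,t)&=B'(s,t]-X(s)+\min_{s\le u\le t}\{X(u)+S^\circ(s,u]\}.\end{aligned}$$
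If $(s,t]$ contains no unused ring, the two minima coincide. Otherwise both are zero: take $u$ at the last unused ring in the first line, and just before the first unused ring in the second. Hence $B*S=S'*B'$.

**The line.** Let $B_1$ be the input of $Y^+$, and let $B_j$ be the output of its station $j$. Applying the construction to $(B_{j-1},S_j)$ gives $(B_j,S_j')$.

We claim that $S_2',\dots,S_k',B_k$ are independent Poisson processes whose joint past is independent of $(Y_1^+,\dots,Y_{k-1}^+)$. This is trivial for $k=1$. For the induction step, $Y_k^+$ and the past of $(S_{k+1}',B_{k+1})$ are independent of each other. Both are functions of the past of $(B_k,S_{k+1})$. So they are also independent of $(Y_j^+)_{j<k}$ and the past of $(S_2',\dots,S_k')$ taken together. This proves the claim.

Let $S_0$ be the independent Poisson process that feeds the additional queue in front of $Y^-$, with cumulative count $S_0(s)$ and $S_0(0)=0$. The cumulative output of station $k$ in the line $Y^-$ is
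$$\inf_{s\le t}\{S_0(s)+(B_1*S_2*\dots*S_k)(s,t)\}.$$
The operation $*$ is associative, so
$$B_1*S_2*\dots*S_k=S_2'*\dots*S_k'*B_k .$$
Thus $(Y_j^-)_{j\ge k}$ is a function of the past of $S_0,S_2',\dots,S_k',B_k,S_{k+1},S_{k+2},\dots$. By the claim, it is independent of $(Y_j^+)_{j<k}$. ∎

## B Random walk estimates

We prove Lemma 3.3. By memorylessness, when the walk first passes below $0$, it lands at $-1$ minus a fresh copy of $\eta_l$. Overshoots above a level are geometric in the same way.

**Part (i).** By the Markov property at step $h\le Q/2$, it suffices to prove the following: a walk started at $x$ stays non-negative for at least $Q/2$ steps with probability at most $C\kappa(x+1)$. We may assume that $x\le1/\kappa$.

Let $\sigma$ be the exit time of $x+U$ from $[0,1/\kappa]$, and let $\pi$ be the probability of leaving at the top. Write $\mathbb P(\xi_l\ge i)=\rho_\xi^i$ and $\mathbb P(\eta_l\ge i)=\rho_\eta^i$, and put $z=\rho_\eta/\rho_\xi$. Then $1-z$ is positive and of order $\kappa$, and $z^{U_l}$ is a martingale.

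At the top exit, $z^{x+U_\sigma}\le1-1/C$. At the bottom exit, its conditional mean is at most $1+C\kappa$. Optional stopping gives
$$1-C\kappa x\le z^x\le1+C\kappa-\pi/C ,$$
so $\pi\le C\kappa(x+1)$. By Wald's identity,
$$6a\kappa\,\mathbb E\sigma\le\pi(1/\kappa+C)\le C(x+1).$$
The required probability is therefore at most $\pi+2\,\mathbb E\sigma/Q\le C\kappa(x+1)$.

**Part (ii).** The weight $e^{-\theta Z}$ gives the walk a negative drift of order $l^{-1/2}$. This has the effect of a square-root boundary, which changes the survival exponent, as in Breiman [2]. We give a direct proof.

Let $\tilde{\mathbb P}$ have density proportional to $e^{-\theta Z}$. Under $\tilde{\mathbb P}$, all variables remain independent and geometric. For small $\theta$, their means are at most $2\bar x$. There are constants $a_1,a_2>0$, independent of $\theta$, such that step $l\le h$ has second moment at most $a_2$ and mean at most
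$$6a\kappa-\frac{2a_1\theta}{\sqrt{b+l}}\le-\frac{a_1\theta}{\sqrt{b+l}} .$$
The last inequality holds once $\epsilon_0$ is small in terms of $\theta$.

Put $\epsilon=a_1\theta/(2a_2)$ and $\gamma'=a_1\theta/(4\sqrt{a_2})$, with $\theta$ so small that $\gamma'\le\frac14$. Define
$$f_l(y)=(b+l)^{\gamma'}\Big(y+\frac{\epsilon y^2}{\sqrt{b+l}}\Big).$$
For $u=b+l\ge2$,
$$u^{\gamma'}-(u-1)^{\gamma'}\le2\gamma'u^{\gamma'-1},\qquad (u-1)^{\gamma'-1/2}-u^{\gamma'-1/2}\ge\tfrac14u^{\gamma'-3/2}.$$
Hence, for $y\ge0$ and $z=y/\sqrt u$,
$$\begin{aligned}\tilde{\mathbb E}f_l(y+\xi_l-\eta_l)-f_{l-1}(y)&\le u^{\gamma'-1/2}\Big(2\gamma'z-\frac{\epsilon z^2}4-a_1\theta+\epsilon a_2\Big)\\&=-\frac{a_1\theta}2\,u^{\gamma'-1/2}\Big(1-\frac z{2\sqrt{a_2}}\Big)^2\le0 .\end{aligned}$$

Let $P_l=x+U_l+1+2\bar x$. Given that $x+U$ first becomes negative at step $l$, the mean of $P_l$ is non-negative. So is the mean of $f_l(P_l)$. It follows that $\tilde{\mathbb E}[f_l(P_l);\mathcal S_l(x)]$ is non-increasing in $l\le h$. This gives
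$$\tilde{\mathbb E}[x+U_h+1;\mathcal S_h(x)]\le(b+h)^{-\gamma'}f_0(P_0)\le C(1+h/b)^{-\gamma'}\frac{(x+\sqrt b)^2}{\sqrt b}.$$
Combining this with part (i) and (3.3),
$$\mathbb E[e^{-\theta Z};\mathcal S_Q(x)]\le C\kappa\,(1+h/b)^{C_1\theta^2-\gamma'}\frac{(x+\sqrt b)^2}{\sqrt b}.$$
Since $\gamma'$ is linear in $\theta$, we can fix $\theta$ so small that $\gamma=\gamma'-C_1\theta^2>0$. ∎
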